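# The Exact Price of Local Gain Design in Distributed Estimation for Interconnected Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Chen, Yu and Ho gave subsystem-level conditions that make the error transition matrix of a distributed estimator a contraction. This paper determines what is necessarily lost when the gains of that estimator are chosen from local model information. Suppose that each of $l$ subsystems drives at most $d\ge2$ subsystems, and that some bounded block diagonal gain attains the contraction factor $\gamma<1$. A closed-form gain, computed without exchanging model data, keeps the norm of the transition matrix below any prescribed number greater than $\gamma(1+\sqrt d)/2$. Time-invariant examples show that no deterministic rule guarantees less, even if model data travel freely along the couplings and $o(\log l)$ hops against them. If $d$ is a perfect square and $\gamma>2/(1+\sqrt d)$, every deterministic rule limited to $o(\log l)$ hops in total gives a divergent estimator on some system. For other $d$, this is proved when $\gamma>2/(1+\sqrt{d-1})$. The divergent system is time-invariant for static rules and has switching neighbors otherwise. Finally, $O(\log l)$ hops suffice for any fixed $d$ and $\gamma<1$.

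## I. Introduction

Power grids, vehicle formations and other large plants consist of many coupled subsystems. In a distributed estimator, each subsystem predicts its state from its neighbors' estimates and corrects the prediction with its own measurement. Running such an estimator is a local task. Choosing its gains need not be, because the estimation errors propagate through the whole network.

Several methods distribute the design as well. Small gain conditions were used in [2]. Riccati recursions with a degree-dependent inflation of the local covariances were developed in [3], [4]. For time-varying systems with arbitrary coupling structures, Zhang, Chen, Yu and Ho [1] started from a centralized spectral norm condition and split it into one matrix inequality per pair of neighbors. These results are sufficient conditions for stability. They leave open whether a better local method could succeed whenever the centralized condition is feasible.

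Limits caused by local information have been studied in three related settings.

1. For control design with limited model information, [5], [6] bound competitive ratios of quadratic costs. Their plants are fully actuated, so stability itself is attainable locally.
2. For stability certification, [7] studies the conservatism caused by different systems producing the same report.
3. For distributed optimization, [8] finds the exact local approximation ratio of bipartite max-min linear programs, and [9] relates range to accuracy for covering and packing problems.

The third setting is closest in method. We borrow from [8], [9] the use of high-girth graphs, of indistinguishable node classes of different sizes, and of averaged local solutions. Their bounds concern linear objectives. Divergence of an estimator requires a lower bound on a long product of matrices whose entries may be signed, unbounded and correlated.

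We are not aware of an earlier sharp bound for local gain design. With

$$\mu_d:=\frac{1+\sqrt d}{2},$$

where $d$ bounds the out-degree, the contributions are as follows.

- **A gain without exchange of model data.** A least-squares gain comes within a factor arbitrarily close to $\mu_d$ of any bounded block diagonal gain in the centralized condition of [1].
- **A matching lower bound.** For every $d\ge2$, no deterministic rule improves on $\mu_d$ if model data travel only $o(\log l)$ hops against the couplings. When all hops are counted and $d$ is a perfect square, the same constant separates stability from divergence.
- **The range that is needed.** The least range that always enforces the centralized condition is $0$ for $\gamma<1/\mu_d$ and $\Theta(\log l)$ for $1/\mu_d<\gamma<1$.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm. The all-ones vector is $\mathbf 1$, the indicator vector of a set $O$ is $\mathbf 1_O$, and $e_\pi$ is the $\pi$th coordinate vector. Expectation is denoted by $\mathrm E$. Distances, balls and cycles in a directed graph ignore the directions of the edges.

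## II. Problem Formulation

### A. Time-varying Interconnected System Model

Following [1], consider subsystems $i=1,\dots,l$ given by

$$
\begin{aligned}
x_i(k+1)&=\sum_j A_{ij}(k)x_j(k)+\Gamma_i(k)w_i(k),\\
y_i(k)&=C_i(k)x_i(k)+D_i(k)v_i(k).
\end{aligned}\tag{1}
$$

The matrices are bounded. The noises are white, have bounded covariances, and are uncorrelated with each other and with the initial error. The estimator is

$$
\begin{aligned}
\hat x_i^p(k)&=\sum_jA_{ij}(k-1)\hat x_j(k-1),\\
\hat x_i(k)&=\hat x_i^p(k)+K_i(k)\,[\,y_i(k)-C_i(k)\hat x_i^p(k)\,].
\end{aligned}\tag{2}
$$

Put $A=[A_{ij}]$, $C=\mathrm{diag}\{C_i\}$ and $K=\mathrm{diag}\{K_i\}$. The error $\tilde x=x-\hat x$ has the transition matrix

$$F(k)=(I-K(k)C(k))A(k-1).$$

Let $P(k)$ be the error covariance and $P_i(k)$ its diagonal blocks. The centralized condition of [1, Proposition 1] is

$$\sup_k\|F(k)\|<1,\qquad \sup_k\|K(k)\|<\infty.\tag{3}$$

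It implies that $\|P(k)\|$ is uniformly bounded. In the other direction, if $P(0)=I$, then

$$P(k)\ge\Phi(k)\Phi(k)^{\mathrm T},\qquad \Phi(k):=F(k)\cdots F(1).\tag{4}$$

All lower bounds below use $P(0)=I$.

**Assumption 1 (Out-degree).** For every $j$ and $k$, at most $d$ of the blocks $A_{1j}(k),\dots,A_{lj}(k)$ are nonzero. The diagonal block is included in this count.

**Assumption 2 (Centralized feasibility).** Some block diagonal $K^*(k)$ satisfies $\|K^*(k)\|\le\eta$ and $\|(I-K^*(k)C(k))A(k-1)\|\le\gamma$ for all $k$.

Throughout, $d\ge2$, $0<\gamma<1$ and $\eta>0$. The systems with $l$ subsystems that satisfy both assumptions form the class $\mathcal S_l(d,\gamma,\eta)$. This class does not restrict in-degrees or state dimensions.

**Remark 1.** The distributed conditions of [1, Theorem 1] are sufficient for (3). When all diagonal blocks of $A$ vanish, they reduce to boundedness of the gains together with

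$$\|F_{ij}\|^2\le\lambda_0^2\,\epsilon_{ij}\epsilon_{ji}\quad\text{for all neighbors } i,j.\tag{5}$$

Here $\lambda_0<1$, and each subsystem $i$ distributes nonnegative weights $\epsilon_{ij}$ of total $1$ over its neighbors.

### B. Problem of Interest

Subsystems $i$ and $j$ are neighbors at step $k$ if $A_{ij}(k-1)$ or $A_{ji}(k-1)$ is nonzero. The *record* of subsystem $j$ at step $k$ consists of $j$, $k$, $C_j(k)$, its noise model, and the nonzero blocks $A_{ij}(k-1)$ and $A_{ji}(k-1)$ with their indices.

Records can be stored indefinitely and sent instantaneously between current neighbors. A hop from $j$ to $i$ at step $k$ is *downstream* if $A_{ij}(k-1)\ne0$, and *upstream* otherwise.

**Definition 1 (Design rules).** A rule of *range* $r$ determines $K_i(k)$ as an arbitrary deterministic function of $i,k,l,d,\gamma,\eta$ and of the records that can reach $i$ by step $k$ in at most $r$ hops. A rule of *upstream range* $r$ is defined in the same way, except that downstream hops are not counted. A rule is *static* if it returns constant gains on time-invariant systems.

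**Remark 2.** The definition limits neither computation, memory, message length nor the size of the gains. Every rule of range $r$ has upstream range $r$. On time-invariant systems, upstream range $0$ already includes gains computed from the exact local prediction covariance or from the Riccati recursion of [4]. The sweep through all subsystems in index order used in [1] can relay information further and is not covered.

Two problems are addressed.

1. **Price of local design:** Which bound on $\|F(k)\|$ can a rule of short range guarantee on $\mathcal S_l(d,\gamma,\eta)$?
2. **Range needed for stability:** How far must model data travel to keep the error bounded?

## III. Main Results

We first give a rule of range zero. We then construct networks on which no rule of short range does better, and finally show that logarithmic range removes the loss.

### A. A Gain Without Exchange of Model Data

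**Theorem 1 (Upper bound).** Let $\delta>0$, put $S_i(k)=\sum_jA_{ij}(k-1)A_{ij}^{\mathrm T}(k-1)$, and define

$$K_i(k)=S_i(k)C_i^{\mathrm T}(k)\big[C_i(k)S_i(k)C_i^{\mathrm T}(k)+\delta^2I\big]^{-1}.\tag{6}$$

On every system in $\mathcal S_l(d,\gamma,\eta)$,

$$\big\|[\,F(k),\ \delta K(k)\,]\big\|\le\mu_d\sqrt{\gamma^2+\delta^2\eta^2}.$$

In particular, if $\gamma<1/\mu_d$ and $\delta$ is small enough, this static rule of range zero satisfies (3).

**Proof.** Omit the time argument. Let $H=[(I-KC)A,\ \delta K]$, and define $H^*$ in the same way from $K^*$. Then $\|H^*\|\le g:=\sqrt{\gamma^2+\delta^2\eta^2}$.

Apply $H$ and $H^*$ to a vector $\xi=(x,y)$. Their $i$th block rows use only the subvector $\xi^i$ formed by $y_i$ and the $x_j$ with $A_{ij}\neq0$. Assumption 1 gives $\sum_i\|\xi^i\|^2\le d\|\xi\|^2$.

Let $\mathbf A_i$ be the row of nonzero blocks $A_{ij}$, and put $X_i=[\mathbf A_i,\ 0]$ and $Y_i=[C_i\mathbf A_i,\ -\delta I]$. As maps of $\xi^i$, the two block rows are

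$$H_i=X_i-K_iY_i,\qquad H_i^*=X_i-K_i^*Y_i.$$

Formula (6) says that $K_i=X_iY_i^{\mathrm T}(Y_iY_i^{\mathrm T})^{-1}$. Therefore

$$H_i=X_i\Pi_i=H_i^*\Pi_i,$$

where $\Pi_i$ is the orthogonal projector onto $\ker Y_i$. We use the standard identity $\Pi_i=(I+R_i)/2$, in which $R_i$ is an orthogonal reflection. It gives

$$H\xi=\tfrac12H^*\xi+\tfrac12\,\mathrm{col}\{H_i^*R_i\xi^i\}.$$

The first term has norm at most $g\|\xi\|/2$. Since $\|H_i^*\|\le g$, the second has norm at most $g\sqrt d\,\|\xi\|/2$. ∎

**Remark 3.** The gain (6) is a Kalman gain computed as if the previous errors had identity covariance. No gains are exchanged, so the delay in gain information considered in [1] does not affect it. Theorem 1 relies on Assumption 2 and does not provide a local test of that assumption.

### B. Lower Bounds for Local Rules

In the following construction, a subsystem measures only differences between its inputs. Its gain can reweight these inputs but cannot remove their common part. A centralized designer assigns every input to a single receiver. A local designer cannot recognize this assignment.

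For positive integers $p,q$, put $n=p+q$ and

$$\mu(p,q)=\frac{q+\sqrt{pq(d-1)}}{p+q}.$$

With $\theta=(q-p)/n$, we have $2\mu(p,q)=1+\theta+\sqrt{(d-1)(1-\theta^2)}$. This expression is largest at $\theta=1/\sqrt d$. Hence

$$\sup_{p,q}\mu(p,q)=\mu_d,\qquad \mu(1,1)=\mu_{d-1}.\tag{7}$$

For square $d$, the supremum is attained at $(p,q)=(\sqrt d-1,\sqrt d+1)$.

Fix $p,q$, write $\mu=\mu(p,q)$, and fix $0<\lambda<\gamma\mu$. Choose an integer $b\ge1$ so large that

$$\gamma^4(\gamma\mu)^b\ge\sqrt2\,(b+1)\lambda^{b+3}.\tag{8}$$

Given $r\ge0$, set

$$\rho=r+1,\quad L=b\rho,\quad T=L+3\rho,\quad W=2L+3\rho,\quad M=L+W+1.$$

The next proposition is proved in the Appendix.

**Proposition 1.** There is a constant $c_0$, independent of $r$, and a directed graph with at most $c_0^\rho$ nodes that has the following properties. Its nodes are partitioned into nonempty classes $V_{h,a}$, where $0\le h\le L$ and $|a|\le M$.

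- **G1)** $|V_{h,a}|=Nq^{-a}\big((d-1)/p\big)^{h-a}$, where $N=|V_{0,0}|$.
- **G2)** There are two kinds of edges, each present whenever both classes involved exist. *Private* edges run from $V_{h,a}$ to $V_{h+1,a+1}$, with one leaving each node of the first class and $q$ entering each node of the second. *Shared* edges run from $V_{h,a}$ to $V_{h+1,a}$, with $d-1$ leaving and $p$ entering each node, respectively.
- **G3)** There are no parallel edges and no cycles of length at most $2W+1$.

*The module.* Call this graph the *core*, and call $h$ the *layer* of $V_{h,a}$. The nodes of layers $1,\dots,L$ are *active*.

Attach a directed path of $\rho$ new nodes leading into each node of layer $0$. Attach another leading out of each node of layer $L$. The resulting graph is the *body*, with layers $-\rho,\dots,L+\rho$. Its $N$ *inputs* are the first nodes of the paths that lead into $V_{0,0}$.

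Let $a^*$ be the smallest $a\in\{0,\dots,L\}$ that maximizes

$$\binom La q^{a/2}\big(p(d-1)\big)^{(L-a)/2}.\tag{9}$$

Given an integer $1\le N'\le|V_{L,a^*}|$, put $m=\lfloor(|V_{L,a^*}|/N')^{1/\rho}\rfloor$. Select $N'm^\rho$ of the last nodes of the paths leaving $V_{L,a^*}$. Make them the leaves of $N'$ disjoint complete $m$-ary trees of depth $\rho$, directed toward the roots. The roots are the *outputs*.

The body and the trees form a *module*. Every directed path from an input to an output has length $T$. The module has at most $c_1^\rho$ nodes for a constant $c_1$. Since $m\le c_0$, its degrees are bounded independently of $r$.

We allow isolated nodes to be added. When $N'=N$, we also allow the outputs of a module to be joined by edges, one to one, to the inputs of the same or another module. A *labeling* of a module is a bijection from its body onto a fixed set of subsystem indices. Nodes outside the bodies keep fixed indices.

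*The system.* Every node has state space $\mathbb R^n$, and all noise matrices and covariances are identities. Put

$$u=\mathbf 1/\sqrt n,\qquad\kappa=(1+\sqrt n)/\eta,\qquad C_i=\kappa(I-uu^{\mathrm T}).$$

For an edge $j\to i$, define

$$
A_{ij}=\begin{cases}
\gamma\sqrt{q/n}\;e_{\pi(i,j)}u^{\mathrm T},& i\text{ active},\\[2pt]
\gamma\,uu^{\mathrm T}/\sqrt{\deg_i},&\text{otherwise}.
\end{cases}\tag{10}
$$

Here $\deg_i$ is the number of predecessors of $i$, and $\pi(i,j)$ is the position of $j$ when they are sorted by index. All other blocks vanish. Assumption 1 holds by G2.

To verify Assumption 2, let $O_i$ be the set of $q$ coordinates of an active node $i$ that are not assigned to shared edges. Take

$$K_i^*=\kappa^{-1}\big(I-\mathbf 1\mathbf 1_{O_i}^{\mathrm T}/q\big)$$

at active nodes, and $K_i^*=0$ elsewhere. Then $\|K_i^*\|\le\eta$. At active nodes, $I-K_i^*C_i=\mathbf 1\mathbf 1_{O_i}^{\mathrm T}/q$. The resulting transition matrix $F^*$ therefore has the block $\gamma uu^{\mathrm T}/\sqrt q$ on private edges and $0$ on shared edges. It has the following structure:

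> **(S)** Each block column of $F^*$ has at most one nonzero block. If a block row has $f$ nonzero blocks, each of them equals $\gamma uu^{\mathrm T}/\sqrt f$.

The Cauchy–Schwarz inequality now gives $\|F^*\|\le\gamma$. Thus all these systems lie in $\mathcal S_l(d,\gamma,\eta)$, even if the labeling changes with time.

*The transfer matrix.* Consider arbitrary gains, set the noises to zero, and put $z_i=u^{\mathrm T}\tilde x_i$. Since $C_iu=0$, every gain satisfies $(I-K_iC_i)u=u$. The gains of inactive nodes therefore have no effect. At an active node with $n$ predecessors,

$$z_i(k)=\gamma\sqrt q\sum_{j\to i}t_{ij}(k)\,z_j(k-1),\qquad\sum_{j\to i}t_{ij}(k)=1,\tag{11}$$

where $t_{ij}=\mathbf 1^{\mathrm T}(I-K_iC_i)e_{\pi(i,j)}/n$.

Start at time $k_0$ with error $z_ju$ at each input $j$ of a module and zero elsewhere. The error advances one layer per step. At time $k_0+T$, it equals $(\Psi z)_iu$ at output $i$ and vanishes elsewhere. This defines an $N'\times N$ matrix $\Psi$.

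The key fact is that a local rule cannot change the mean of $\Psi$.

**Proposition 2.** Suppose that one of the following holds:

- **(a)** the rule has upstream range $r$, and no edges enter the inputs;
- **(b)** the rule has range $r$.

Install a uniformly random labeling of the module no later than step $k_0+1$, and keep it through step $k_0+T$. Hold the earlier history and the rest of the system fixed. Then $\bar\Psi=\mathrm E\Psi$ is an entrywise nonnegative matrix that depends on neither the rule nor the data held fixed. All its row sums equal $G\sqrt{N/N'}$, where

$$G\ge\lambda^T/\gamma.$$

**Proof.** Take a path $i_0\to\dots\to i_L$ in the core with $i_0\in V_{0,0}$. Let $t_h$ be the weight in (11) that $i_h$ gives to $i_{h-1}$ at step $k_0+\rho+h$. We claim that

$$\mathrm E[t_ht_{h+1}\cdots t_L]=\tfrac1n\,\mathrm E[t_{h+1}\cdots t_L],\qquad 1\le h\le L.\tag{12}$$

Let $\mathcal B$ be the ball of radius $W$ around $i_h$ in the body. It is a tree by G3. Its core nodes have $|a|\le L+W<M$. By G2, the numbers of predecessors and successors that a node of $\mathcal B$ has in the body depend only on its layer.

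Consequently, the $n$ branches of $\mathcal B$ attached to $i_h$ by incoming edges are isomorphic as layered directed trees. For every predecessor $j$ of $i_h$, there is thus a layer-preserving automorphism $\phi_j$ of $\mathcal B$ that sends $i_{h-1}$ to $j$ and fixes $i_h,\dots,i_L$. Extend it by the identity to a permutation of the body.

Now take a record that reaches one of $i_h,\dots,i_L$. Trace backward the part of its route that was traveled under the current labeling. At most $r$ of these backward moves increase the layer. The route therefore stays below layer $L+\rho$. In case (b), it also stays above layer $-\rho$. In both cases, it meets no node that has an edge outside the body.

The route has at most $L+\rho+2r$ moves, so it stays within distance $2L+\rho+2r=W-2$ of $i_h$. By (10), the record of a node on this route is determined by the labeled layered graph within distance two of that node. Since the earlier history is fixed, the information available to each of $i_h,\dots,i_L$ is determined by its index and by the labeled tree $\mathcal B$.

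A labeling $\sigma$ and the labeling $\sigma\circ\phi_j$ give the same labeled tree, and give the same indices to $i_h,\dots,i_L$. These nodes choose the same gains under both labelings. Hence $t_{h+1},\dots,t_L$ are unchanged, while $t_h$ under $\sigma\circ\phi_j$ equals $t_{i_hj}$ under $\sigma$. As $\sigma\circ\phi_j$ is also uniformly distributed,

$$\mathrm E[t_ht_{h+1}\cdots t_L]=\mathrm E[t_{i_hj}\,t_{h+1}\cdots t_L].$$

Summing over the $n$ choices of $j$ and using (11) proves (12).

It follows that $\mathrm E[t_1\cdots t_L]=n^{-L}$. Each entry of $\Psi$ is a sum over paths, so $\bar\Psi$ is obtained by replacing every weight $t_{ij}$ by $1/n$.

Each node of $V_{L,a^*}$ is reached from $V_{0,0}$ by exactly $\binom L{a^*}q^{a^*}p^{L-a^*}$ paths. Every row sum of $\bar\Psi$ therefore equals

$$G\sqrt{N/N'}=\gamma^{3\rho}m^{\rho/2}\Big(\frac{\gamma\sqrt q}{n}\Big)^{L}\binom L{a^*}q^{a^*}p^{L-a^*}.$$

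We have $m^\rho\ge2^{-\rho}|V_{L,a^*}|/N'$. By the binomial theorem, the maximum of (9) is at least $(\sqrt q+\sqrt{p(d-1)})^L/(L+1)$. Combining these facts with G1 gives

$$G\ge\Big(\frac{\gamma^3}{\sqrt2}\Big)^{\rho}\frac{(\gamma\mu)^L}{L+1}.$$

Finally, $L+1\le(b+1)^\rho$, so (8) yields $G\ge\lambda^T\gamma^{-\rho}\ge\lambda^T/\gamma$. ∎

**Theorem 2 (The factor $\mu_d$ is optimal).** Let $0<\lambda<\mu_d\gamma$. There is a constant $c=c(d,\gamma,\lambda)>1$ with the following property. For every $r\ge0$, every $l\ge c^{r+1}$ and every rule of upstream range $r$, some time-invariant system in $\mathcal S_l(d,\gamma,\eta)$ satisfies

$$\max_{1\le k\le T}\|F(k)\|\ge\lambda,\qquad\max_i\|P_i(T)\|\ge\lambda^{2T}$$

for some $T\ge r+1$. Its degrees and state dimensions are at most $c$.

**Proof.** By (7), choose $p,q$ with $\gamma\mu(p,q)>\lambda$. Use one module with $N'=1$, and add isolated nodes to reach $l$ subsystems. Proposition 2(a), with $k_0=0$, gives $\mathrm E[\Psi\mathbf 1]=G\sqrt N$. Some labeling therefore has $\|\Psi\|\ge G\ge\lambda^T$. For this labeling, the block row of $\Phi(T)$ at the output has norm at least $\lambda^T$. Submultiplicativity gives the first inequality, and (4) gives the second. ∎

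For $\gamma>1/\mu_d$, Theorem 2 forces local variances that grow like a power of $l$ when the upstream range is $o(\log l)$. Closing the module into a loop gives divergence on a single finite network.

**Theorem 3 (Divergence).** Suppose that either $d$ is a perfect square and $\gamma>1/\mu_d$, or $\gamma>1/\mu_{d-1}$. There is a constant $c=c(d,\gamma)>1$ such that the following statements hold for all $r\ge0$ and $l\ge c^{r+1}$.

1. For every static rule of range $r$, there is a time-invariant system in $\mathcal S_l(d,\gamma,\eta)$ on which $F$ has spectral radius greater than $1$.
2. For every rule of range $r$, there is a system in $\mathcal S_l(d,\gamma,\eta)$, with neighbors that may change over time, on which $\sup_k\max_i\|P_i(k)\|=\infty$.

In both cases, the degrees at each step and the state dimensions are at most $c$.

**Proof.** Take $(p,q)=(\sqrt d-1,\sqrt d+1)$ under the first hypothesis, and $(p,q)=(1,1)$ under the second. By (7) and the sentence following it, we can choose $1<\lambda<\gamma\mu(p,q)$.

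We first check that $N'=N$ is allowed. If $p=q=1$, then G1 gives $|V_{L,a^*}|\ge N$ directly. In the square case, $q=(d-1)/p=\sqrt d+1$, so $|V_{L,a^*}|=Nq^{L-2a^*}$. Since $q\le p(d-1)$, the term (9) at any $a\le L/2$ is at least the term at $L-a$. Hence $a^*\le L/2$, and again $|V_{L,a^*}|\ge N$.

Take $N'=N$, and number both the inputs and the outputs from $1$ to $N$. Proposition 2(b) gives $\bar\Psi\mathbf 1=G\mathbf 1$ with $\gamma G\ge\lambda^T>1$.

*Statement 1.* Choose an integer $J\ge1$ with $\lambda^J>c_0$. Join $J$ modules in series, each with its own set of indices and an independent uniform labeling. Join the last to the first through an independent, uniformly random permutation matrix $Q$. Add isolated nodes as needed.

Records that reach an active node come from its own module and do not involve the joining edges. Thus $Q,\Psi_1,\dots,\Psi_J$ are independent. The return map on the inputs of the first module is

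$$Z=\gamma^JQ\Psi_J\cdots\Psi_1.$$

Since $\mathrm EQ=\mathbf 1\mathbf 1^{\mathrm T}/N$,

$$\mathrm E\,\mathrm{Tr}(Z)=(\gamma G)^J\ge\lambda^{TJ}>c_0^\rho\ge N.$$

Some realization of the $N\times N$ matrix $Z$ has trace greater than $N$, and hence an eigenvalue of modulus greater than $1$. As the rule is static, $Z$ is the restriction of $F^{J(T+1)}$ to an invariant subspace. This proves statement 1.

*Statement 2.* Join the outputs of one module to its own inputs, and add isolated nodes. Choose a new labeling every $T+1$ steps. The outputs keep their indices, and over each such period their errors are mapped by $z\mapsto\gamma\Psi z$.

The matrix $\bar\Psi/G$ is row stochastic, so some probability vector $\zeta$ satisfies $\zeta^{\mathrm T}\bar\Psi=G\zeta^{\mathrm T}$. By Proposition 2(b), whatever the earlier labelings and the current $z$ are, the next labeling can be chosen so that

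$$\zeta^{\mathrm T}(\gamma\Psi z)\ge\gamma G\,\zeta^{\mathrm T}z.$$

Start from $z=\mathbf 1$ and make this choice in every period. After $\nu$ periods, $\zeta^{\mathrm T}z\ge(\gamma G)^\nu$. Thus $\Phi(k)$ is unbounded. By (4), so is $\mathrm{Tr}\,P(k)$, and hence so is some $P_i(k)$. ∎

**Corollary 1.** If $\gamma<1/2$, the systems in Theorems 2 and 3 admit gains and weights that satisfy the distributed conditions (5) for every $\lambda_0\in(2\gamma,1)$. In particular, for each $d\ge11$ and each rule of fixed range, there is a system on which those conditions are feasible but the rule diverges.

**Proof.** Use $K^*$ and property (S), and put $\beta=\gamma/\lambda_0<1/2$. A node with $f$ nonzero incoming blocks gives weight $\beta/f$ to each of the corresponding neighbors. It gives weight $\beta$ to the receiver of its nonzero outgoing block, if there is one. The total is below $1$, and the remainder is spread over its neighbors. Every nonzero block then satisfies

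$$\lambda_0^2\epsilon_{ij}\epsilon_{ji}\ge\gamma^2/f=\|F_{ij}^*\|^2.$$

For $d\ge11$ we have $\mu_{d-1}>2$, so Theorem 3 applies with some $\gamma<1/2$. ∎

**Remark 4.** A proposed solution of the conditions of [1] can be checked by neighbors. Corollary 1 shows that no rule of fixed range can always find one when it exists, or even find some other stabilizing gain.

### C. Gain Design With Logarithmic Range

The logarithmic dependence on $l$ in Theorems 2 and 3 has the correct order. The proof applies the averaging of local solutions from [8], [9], together with the random partition of [10] and a padding estimate of the kind proved in [11].

**Theorem 4.** For every integer $s\ge1$, there is a static rule of range $2s$ such that, on $\mathcal S_l(d,\gamma,\eta)$,

$$\|K(k)\|\le\eta,\qquad\|F(k)\|^2\le\gamma^2\Big(1+\frac{2(d-1)\ln l}{s}\Big).$$

**Proof.** Fix $k$, and let $B_\tau(o)$ be the ball of radius $\tau$ around node $o$ in the current graph. Consider the gains $(K_i)_{i\in B_s(o)}$ with $\|K_i\|\le\eta$ for which the block rows of $F$ indexed by $B_s(o)$ form a matrix of norm at most $\gamma$. They form a closed convex set, which is nonempty by Assumption 2. Let $(K_i^o)$ be its element of least Frobenius norm, with block rows $F_i^o$. Define

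$$K_i=\frac1s\sum_{\tau=1}^s\frac1{|B_\tau(i)|}\sum_{o\in B_\tau(i)}K_i^o.$$

This rule is static, has range $2s$, and satisfies $\|K_i\|\le\eta$.

For the analysis, draw $\tau$ uniformly from $\{1,\dots,s\}$, and independently order the nodes uniformly at random. Let $\omega(i)$ be the first node of $B_\tau(i)$, so that $K_i=\mathrm EK_i^{\omega(i)}$. Let $\chi_j\le d$ be the number of values that $\omega$ takes on $\{i:A_{ij}\ne0\}$. By convexity,

$$\|Fx\|^2\le\mathrm E\sum_o\ \sum_{i:\,\omega(i)=o}\|F_i^ox\|^2\le\gamma^2\sum_j\|x_j\|^2\,\mathrm E\chi_j.$$

If $A_{ij}\ne0$, then $B_{\tau-1}(j)\subseteq B_\tau(i)\subseteq B_{\tau+1}(j)$. Hence $\chi_j\le1$ whenever the first node of $B_{\tau+1}(j)$ lies in $B_{\tau-1}(j)$. By the arithmetic–geometric mean inequality and telescoping, this event has probability

$$\frac1s\sum_{\tau=1}^s\frac{|B_{\tau-1}(j)|}{|B_{\tau+1}(j)|}\ge l^{-2/s}\ge1-\frac{2\ln l}s.$$

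Therefore $\mathrm E\chi_j\le1+2(d-1)(\ln l)/s$. ∎

**Corollary 2.** Fix $d,\gamma,\eta$. The least range of a rule that enforces (3) on all of $\mathcal S_l(d,\gamma,\eta)$ is $0$ if $\gamma<1/\mu_d$, and is $\Theta(\log l)$ if $1/\mu_d<\gamma<1$. If $d$ is a perfect square, the same holds when only boundedness of the error covariance is required.

**Proof.** The first case is Theorem 1. In the second case, Theorem 4 gives the upper bound. The lower bounds follow from Theorem 2 with $\lambda=1$ and from Theorem 3, respectively. ∎

## IV. Illustrative Examples

Both examples are analytical.

**Example 1 (Earlier stability conditions).** Take $d+1$ subsystems with $C_i=0$, each having one state coordinate for every other subsystem. Put $A_{ii}=0$ and $A_{ij}=\gamma e_je_i^{\mathrm T}$ for $i\ne j$. Then $A$ is $\gamma$ times a permutation matrix, so the system lies in $\mathcal S_{d+1}(d,\gamma,\eta)$.

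Condition (5) forces $\epsilon_{ij}+\epsilon_{ji}\ge2\gamma/\lambda_0$. Summing over all pairs gives $\lambda_0\ge d\gamma$, so the conditions of [1] are infeasible for $\gamma\ge1/d$.

With identity initialization and identity process weight, the recursion used in [4, Theorem 1] becomes $\bar P_i(k+1)=(d+1)\gamma^2\bar P_i(k)+I$. The boundedness hypothesis of that theorem fails for $\gamma\ge1/\sqrt{d+1}$.

Table I compares these limits with the exact threshold. The first two rows are limits of stability certificates. The last row is the limit of local design under Assumption 2.

**Table I. Critical values of $\gamma$**

| $d$ | 4 | 9 | 16 | 100 |
|---|---|---|---|---|
| Conditions of [1] can fail from $1/d$ | 0.250 | 0.111 | 0.063 | 0.010 |
| Hypothesis of [4] can fail from $1/\sqrt{d+1}$ | 0.447 | 0.316 | 0.243 | 0.100 |
| Exact threshold $2/(1+\sqrt d)$ | 0.667 | 0.500 | 0.400 | 0.182 |

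**Example 2 (Out-degree four).** For $d=4$, the construction uses $p=1$ and $q=3$. An interior active node receives four signals and measures their differences. The centralized gain averages the three private signals and contracts by $\gamma$. By Proposition 2, every local rule has the same mean transfer matrix as the rule that averages all four. The corresponding growth factor per active layer is

$$\frac{\gamma\sqrt3}{4}\big(\sqrt3+\sqrt3\big)=\frac{3\gamma}2.$$

Thus the gain (6), with small $\delta$, stabilizes the whole class at $\gamma=0.66$. At $\gamma=0.67$, every rule of fixed range diverges on some member of the class.

## V. Conclusion

For the estimator of [1] on networks of out-degree at most $d$, choosing gains locally costs exactly the factor $(1+\sqrt d)/2$ in the worst case of the centralized contraction condition. A closed-form gain approaches this factor without any exchange of model data. Improving on it requires information to travel a logarithmic distance against the couplings, and logarithmic range is enough. For square $d$, the same constant determines whether rules of fixed range can guarantee bounded errors at all.

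Three questions remain open. For non-square $d$, the divergence threshold is located only between $2/(1+\sqrt d)$ and $2/(1+\sqrt{d-1})$. For rules that are not static, the divergence proof changes the neighbors over time, and the threshold on a fixed graph is not determined. The best factor under a prescribed bound on the in-degree is also not determined.

## VI. Appendix

**Proof of Proposition 1.** Put $N_0=(pq(d-1))^{2M}$. Since $|a|\le M$ and $|h-a|\le2M$, the numbers

$$N_{h,a}=N_0\,q^{-a}\big((d-1)/p\big)^{h-a}$$

are positive integers not exceeding $N_0^2$. They satisfy

$$N_{h,a}=qN_{h+1,a+1},\qquad(d-1)N_{h,a}=pN_{h+1,a}.$$

The edge ends required by G2 can therefore be paired. This gives a directed multigraph $\mathcal G_0$ that satisfies G1 and G2. It is bipartite by parity of the layer, and its degrees are at most $\Delta=d+n\ge4$. By König's edge-coloring theorem, it has a proper edge coloring with $\Delta$ colors.

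We remove short cycles by a lift, as in [9]. Erdős and Sachs [12] proved that, for $\Delta,g\ge3$, there is a $\Delta$-regular graph of girth at least $g$ with at most $4\Delta^g$ nodes. Take $g=2W+2$, and let $\mathcal H$ be the bipartite double cover of such a graph. It is $\Delta$-regular, has girth at least $g$, and has at most $8\Delta^g$ nodes. By König's theorem, its edges split into $\Delta$ perfect matchings. Regard these as involutions $\psi_1,\dots,\psi_\Delta$ of its node set.

The core has the nodes $(i,o)$, where $i\in\mathcal G_0$ and $o\in\mathcal H$. Each edge $j\to i$ of color $\alpha$ gives the edges $(j,o)\to(i,\psi_\alpha(o))$ for all $o$. This multiplies all class sizes by the same number and preserves the degrees of each kind, so G1 and G2 hold.

A cycle in the core, including a pair of parallel edges, projects to a closed walk in $\mathcal H$ whose consecutive edges have different colors. This walk never backtracks, so its length is at least $g$. This proves G3.

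The number of nodes is at most $8(L+1)(2M+1)N_0^2\Delta^{2W+2}$. Since $L$, $W$ and $M$ are at most constant multiples of $\rho$, this is at most $c_0^\rho$ for a constant $c_0=c_0(d,p,q,b)$. ∎
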